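# Learning Tree Ensembles with Bounded Split Counts under Any Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of decision trees are among the most widely used prediction models, but no polynomial-time algorithm is known to learn even one tree from random examples. A classical way to restrict the problem is to let each feature be split on at most $k$ times. Hancock showed in 1993 that, for fixed $k$, a single such tree on uniform binary features is learnable in polynomial time. To our knowledge, it has remained open how the exponent must grow with $k$, and whether the result extends to ensembles, to numerical features or to general product distributions. We answer these questions together. For $p$ independent features with arbitrary unknown distributions, we learn any ensemble with split count $k$ from noisy examples, to error $\varepsilon$, in time $(kp/\varepsilon)^{O(\log k)}$. The depth, the thresholds and the number of trees are otherwise unrestricted. The order of the exponent is optimal for statistical query algorithms. The main step is an inequality showing that such an ensemble is controlled by its conditional means given $O(\log k)$ features.

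## 1 Introduction

Random forests [1] and boosted trees [2] represent a regression function as a sum of decision trees. They are fitted greedily, and the guarantees for greedy fitting need the signal to be visible one split at a time [3, 4]. It is natural to ask which sums of trees can be learned efficiently by any algorithm.

Some restriction appears to be necessary. A tree with $s$ leaves can compute the parity of $\log_2 s$ out of $p$ binary features, and statistical query algorithms need time $p^{\Omega(\log s)}$ to find such a parity [5]. This example splits on the same features many times. Define the *split count* of an ensemble as the largest number of nodes, over all of its trees together, that split on one feature. A tree with split count at most $k$ is also called read-$k$. Even for constant $k$, an ensemble may use all $p$ features, have depth of order $p$, and contain interactions of unbounded order.

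Hancock [6] proved that a single Boolean read-$k$ tree is learnable in polynomial time under the uniform distribution when $k$ is fixed. Going further raises two difficulties. In a sum, the effects of different trees can cancel. With numerical or heavily biased features, a leaf of constant probability can be cut out by very many splits, each of which removes almost nothing.

In this paper we overcome both difficulties. For any product distribution on $\mathbb R^p$, we learn ensembles with split count $k$ from noisy examples in time $(kp/\varepsilon)^{O(\log k)}$. On uniform binary features the bound improves to $(kp)^{O(\log k)}\varepsilon^{-O(1)}$. Combined with the parity example, this shows that the statistical query complexity of the problem is $p^{\Theta(\log k)}$ for $2\le k\le p$ and fixed small $\varepsilon$.

### 1.1 Related works

The closest result is Hancock's [6]. Hancock and Mansour [7] earlier used the same kind of restriction to learn monotone DNF formulas under product distributions. We know of no previous bound with exponent $O(\log k)$, even for one tree on uniform bits. Other approaches to learning trees fall into three groups.

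- *Algorithms for all trees.* Ehrenfeucht and Haussler [8] learn one noiseless tree with $s$ leaves on binary features in time $p^{O(\log s)}$, under any distribution. Low-degree regression [9, 10] tolerates noise and applies to sums. Chen and Moitra [11] handle trees with chance nodes on uniform bits. These bounds have exponents that grow with the number of leaves, which can be of order $p$ even when $k=1$.
- *Algorithms with queries.* Trees on binary features are learnable in polynomial time if the learner may choose the inputs [12, 13].
- *Other assumptions.* Polynomial time is possible for monotone trees on uniform bits at fixed accuracy [14], and for binary product distributions with randomly perturbed biases [15].

We use several known ideas. Chen and Moitra [11] showed that a mixture of $s$ subcubes is determined by its moments of order $O(\log s)$. Our Lemma 2(a) is a quantitative statement of the same kind for intervals. Reducing degree on a family with few projections is familiar from the algebraic proof of the Sauer–Shelah lemma [16]. Our algorithm is a tensor-train decomposition [17] computed from sketches, as in [18], and it is related to the learning of multiplicity automata [13]. Our main contribution is the proof that sketches on $O(\log k)$ features suffice, with quantitative bounds, under every product distribution.

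### 1.2 Organization

Section 2 states the structural inequality. Section 3 turns it into a learning algorithm. Section 4 gives lower bounds, and Section 5 discusses extensions. All proofs are in the Appendix.

## 2 Understanding the marginals of a tree ensemble

In this section we show that an ensemble with a small split count cannot have a large norm while all of its low-dimensional marginals are very small.

### 2.1 Background and notations

We observe independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)\in\mathbb R^p$. Write $[p]=\{1,\dots,p\}$, $X_A=(X_j)_{j\in A}$ and $\|g\|^2=\mathbb E\,g(X)^2$.

A *box* is a product $R=I_1\times\dots\times I_p$ of intervals, called its *sides*. Its *trace* on $A\subset[p]$ is $\prod_{j\in A}I_j$. Each inner node of a decision tree divides its box according to whether $x_j\le z$, for some feature $j$ and threshold $z$. An ensemble is a sum of trees, each with at least one split. It therefore computes

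$$f=\sum_{R\in\mathcal R}\theta_R\mathbf 1_R, \tag{1}$$

where $\mathcal R$ lists the leaves of all the trees. We use the split count only through the following observation.

**Fact 1.** *An ensemble with split count at most $k$ has at most $2kp$ leaves. They have at most $2k|A|+1$ distinct traces on any $A\subset[p]$.*

The first claim holds because there are at most $kp$ splits. For the second, follow the path to a leaf and consider its last split on a feature in $A$. The leaf has the same trace as a child of that node, and there are at most $2k|A|$ such children. If there is no such split, the trace is the whole space.

Let $\ell\ge12^4$ be an integer. We say that a family of boxes has *order* $\ell$ if

$$\text{for every integer } t\ge\ell,\text{ it has fewer than } \tfrac1{16}e^{t/1024}\text{ traces on any set of at most } 2t \text{ features.} \tag{2}$$

Throughout, $k\ge2$ bounds the split count and $s\ge2$ bounds $|\mathcal R|$. By Fact 1 we may take $s=2kp$ and $\ell=O(\log k)$. We have not optimized any constants.

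We make two assumptions.

**(A1)** The features $X_1,\dots,X_p$ are independent.

**(A2)** $\mathbb E[Y\mid X]=f(X)$, where $f$ has the form (1) with $|\theta_R|\le1$, and $\operatorname{Var}(Y\mid X)\le1$.

The feature distributions are unknown and may be continuous, discrete or mixed. Other bounds in (A2) are handled by rescaling $Y$. A third assumption is optional and only improves the dependence on $\varepsilon$.

**(A3)** For some $c\in(0,1)$, every side of every box has probability either $1$ or at most $1-c$.

For uniform binary features, (A3) always holds with $c=1/2$.

### 2.2 Marginals on a few features control the ensemble

For a function $g$, let
$$D_\ell(g)=\max_{|A|\le\ell}\ \mathbb E\,\big|\,\mathbb E[g(X)\mid X_A]\,\big| .$$

**Theorem 1.** *Assume (A1). Let $\mathcal R$ be a family of at most $s$ boxes of order $\ell$, let $\delta\in(0,1)$, and put $\Lambda=(sp/\delta)^{5\ell}$. Every $g=\sum_{R\in\mathcal R}\beta_R\mathbf 1_R$ with $\sum_R|\beta_R|\le L$ satisfies*

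$$\|g\|^2\le L^2\delta+L\Lambda\,D_\ell(g). \tag{3}$$

*Under (A3), this also holds with $\Lambda=\delta^{-3/c}$.*

*Proof sketch.* It suffices to replace the indicator of a box by a combination of functions of at most $\ell$ features, with almost the same integral over every box of $\mathcal R$.

A function of one feature can be written as a constant plus three pieces, each of which integrates to zero over at least a third of any given collection of intervals. We apply this to the factors of a product of $t$ univariate functions, one after another. Each nonconstant piece eliminates a third of the remaining traces, so by (2) only terms with at most $t/4$ nonconstant factors survive. Iterating reaches $\ell$ factors and multiplies the coefficients by at most $8^t$. This proves the theorem under (A3).

In general, a box of constant probability can have $p$ nontrivial sides. We then expand its indicator by inclusion–exclusion and use a second reduction that preserves the small probability of each term. This reduction can fail when many features of the term are short sides of one box of $\mathcal R$. We show that such terms have negligible total probability. ∎

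The number of features in (3) has the right order. The parity of $\lfloor\log_2k\rfloor+1$ uniform bits is computed by a tree with split count at most $k$, and its conditional mean given fewer bits is zero.

## 3 Learning by one sweep over the features

Let $u$ be any function of the first $i$ features. By (A1) and (A2),

$$g_u(X):=\mathbb E\big[Y\,u(X_{\le i})\mid X_{>i}\big]=\sum_{R\in\mathcal R}\theta_R\,\mathbb E\big[u\,\mathbf 1_{R_{\le i}}\big]\,\mathbf 1_{R_{>i}}(X_{>i}), \tag{4}$$

where $R_{\le i}$ and $R_{>i}$ are the traces of $R$ on the two groups of features. However complicated $u$ is, Theorem 1 applies to $g_u$. We can therefore check whether $u$ is needed to represent $f$ by correlating $Yu$ with boxes on $\ell$ of the remaining features.

### 3.1 The algorithm

The algorithm uses feature values only through comparisons within a feature. It breaks ties by attaching an independent uniform key to every observed value. Given $\varepsilon\in(0,1)$, set

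$$G=\Big\lceil\frac{144\,s^3p}{\varepsilon^2}\Big\rceil,\qquad \delta=\frac{\varepsilon^2}{400\,ps^3G},\qquad v=\frac{\delta}{\Lambda(3s)^\ell},\qquad \eta=\frac{\delta}{\Lambda(6s)^\ell},$$

with $\Lambda$ as in Theorem 1. Functions on $[G]^i$ carry the inner product of the uniform distribution.

1. **Bins.** Cut each feature into $G$ bins at its empirical quantiles. Let $b(x)\in[G]^p$ be the vector of bins of $x$.

2. **Test boxes.** Draw $N=\lceil16^\ell v^{-2}\ln(30(6sp)^\ell)\rceil$ independent pairs $(z,z')$ of unlabeled points. For each pair and each $A$ with $|A|\le\ell$, form the box $\{x: z_j\le x_j\le z'_j\text{ for all }j\in A\}$. Let $\mathcal Q_i$ be the set of these boxes with $A\subset\{i+1,\dots,p\}$. Thus $\mathcal Q_p$ contains only the whole space.

3. **Sweep.** Start with $V_0=\mathbb R$. For $i=1,\dots,p$, view $V_{i-1}\otimes\mathbb R^G$ as a space of functions on $[G]^i$. On it, define the linear map
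$$M_iu=\Big(\mathbb E\big[Y\,u(b(X)_{\le i})\,\mathbf 1_Q(X)\big]\Big)_{Q\in\mathcal Q_i}.$$
Compute its empirical version $\widehat M_i$ on a fresh batch of examples. Let $V_i$ be the span of the right singular vectors of $\widehat M_i$ whose singular values exceed $\eta$.

4. **Output.** Let $\widehat F=\sum_u(\widehat M_pu)\,u$, where $u$ ranges over an orthonormal basis of $V_p$. Return $\hat f(x)=\widehat F(b(x))$, averaged over the keys of $x$.

Each basis is stored by its coefficients in the previous one. Evaluating a basis function, or $\hat f$, amounts to multiplying at most $p$ matrices.

### 3.2 The learning guarantee

Running time counts comparisons and arithmetic operations, with a singular value decomposition taking polynomial time.

**Theorem 2.** *Assume (A1) and (A2), where $\mathcal R$ has at most $s$ boxes and order $\ell$. Using $(sp/\varepsilon)^{O(\ell)}$ examples and time, the algorithm achieves $\|\hat f-f\|\le\varepsilon$ with probability at least $0.9$. Under (A3), the bound $(sp)^{O(\ell)}(sp/\varepsilon)^{O(1/c)}$ also holds.*

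*In particular, tree ensembles with split count at most $k$ are learnable under every product distribution in time*
$$(kp/\varepsilon)^{O(\log k)},$$
*and on uniform binary features in time $(kp)^{O(\log k)}\varepsilon^{-O(1)}$. All implied constants are absolute.*

**Remark.** The theorem covers classification. If $Y\in\{0,1\}$ and $f(x)=\mathbb P(Y=1\mid X=x)$, thresholding $\hat f$ at $1/2$ gives error at most $2\varepsilon$ above the Bayes error.

## 4 Lower bounds

A statistical query with tolerance $\tau$ specifies a function $\varphi(x,y)\in[-1,1]$ and receives $\mathbb E\varphi(X,Y)$ up to error $\tau$ [19]. When $|Y|\le1$ and the feature distribution is known, our algorithm fits this model with polynomial overhead. Indeed, it uses labels only to estimate the entries of $M_i$. The functions $u$ in these entries have second moment at most $2$, so truncating them at $2/\tau$ changes an entry by at most $\tau$.

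The next proposition applies the parity argument of Blum et al. [5] and the variable substitution of Kearns et al. [20].

**Proposition 1.** *Suppose that an algorithm makes at most $n_q$ statistical queries of tolerance $\tau$ and achieves $\|\hat f-f\|\le1/2$ with probability at least $0.9$.*

*(a) If it does so for all single noiseless trees with split count at most $k\le p$ on uniform bits, then*
$$n_q/\tau^2\ge0.9\binom{p}{\lfloor\log_2k\rfloor+1}-1.$$

*(b) For $p=m^2$ there is a distribution with dependent binary features such that, if it does so for all single noiseless trees with split count $1$, then*
$$n_q/\tau^2\ge0.9\binom{m}{\lfloor\log_2m\rfloor}-1.$$

The first bound is $p^{\Omega(\log k)}$ and matches Theorem 2. The second is $p^{\Omega(\log p)}$, so in this model (A1) cannot simply be dropped.

## 5 Discussion and future directions

For independent features, the split count determines the exponent of the statistical query complexity of learning tree ensembles, up to a constant factor. Noise, depth, cancellation between trees and extreme thresholds do not change its order.

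*Other rule sets.* Both theorems use only (2). On binary features, regard each box as a set of literals, and suppose that these sets form a system of VC dimension $d\ge1$. By the Sauer–Shelah lemma there are at most $(4et/d)^d$ traces on $2t$ features when $t\ge d$, so the order is $O(d)$. A weighted sum of $s$ such rules is therefore learnable in time $(sp/\varepsilon)^{O(d)}$ under every product distribution.

*Comparison to stochastic trees.* Fact 1 remains true for traces when a tree has chance nodes. Theorem 2 thus learns an $s$-leaf stochastic tree on uniform bits in time $(sp)^{O(\log k)}\varepsilon^{-O(1)}$. The exponent of $p$ in [11] grows with $\log s$ and with the number of chance nodes on a path.

*Future directions.* Our constants are far too large for practical use, and the sharp constant in the exponent is unknown. We also do not know whether the same running time can be achieved with a sample size polynomial in $k$, $p$ and $1/\varepsilon$, or with a predictor that is itself a small tree ensemble.

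## Appendix: Proofs

We first reduce to uniform features. Let $\Phi_j$ be the distribution function of $X_j$, let $K_j$ be its independent uniform key, and put
$$Z_j=\Phi_j(X_j-)+K_j\big(\Phi_j(X_j)-\Phi_j(X_j-)\big).$$
The $Z_j$ are independent and uniform on $[0,1]$, and $X_j$ is almost surely a nondecreasing function of $Z_j$. Boxes in $X$ therefore become boxes in $Z$, with no more traces than before. Assumptions (A2) and (A3), the norm and $D_\ell$ are unchanged. Comparing two values of $Z_j$ is almost surely the same as comparing the pairs $(X_j,K_j)$ lexicographically. Finally, averaging a prediction over keys cannot increase its squared error.

We may thus assume that $X$ is uniform on $[0,1]^p$. We ignore null sets, write $|I|$ for the length of an interval, and write $\|\cdot\|_1$ for the $L^1$ norm.

### Proof of Theorem 1

Fix a family of boxes of order $\ell$. Every subfamily also has order $\ell$. We use the following terms.

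- A side is *thin* if its length is less than $3/4$. The set of features on which $R$ is thin is $\operatorname{thin}(R)$.
- An *atom on $S$* is a product $\prod_{j\in S}\xi_j(x_j)$ with $|\xi_j|\le1$.
- We write $\varphi\equiv\psi$ if $\varphi$ and $\psi$ have the same integral over every box of the family.
- A function $\varphi$ has *cost at most $C$* if $\varphi\equiv\sum_m\alpha_m\psi_m$, where each $\psi_m$ is an atom on at most $\ell$ features and $\sum_m|\alpha_m|\le C$.

Lemmas 1 and 2 remove factors from an atom. Lemmas 3 and 4 bound the cost of an atom. We then approximate the indicator of a box.

**Lemma 1.** *Consider finitely many intervals in $[0,1]$ with positive weights of total $\Omega$. There is a partition $[0,1]=J_1\cup J_2\cup J_3$ with the following property. Let $\xi$ be bounded, and let $a$ be its mean on $J_2$, with $a=0$ if $J_2$ is empty. Then, for each $r\in\{1,2,3\}$, the intervals $I$ with $\int_I(\xi-a)\mathbf 1_{J_r}\neq0$ have total weight at most $2\Omega/3$. If no interval is thin, we can also ensure $|J_2|\ge1/2$.*

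*Proof.* If there are no intervals, take $J_2=[0,1]$. Otherwise, let $x_-$ be the smallest number such that the intervals with left endpoint at most $x_-$ have weight at least $2\Omega/3$. Let $x_+$ be the largest number such that the intervals with right endpoint at least $x_+$ have weight at least $2\Omega/3$. The intervals that meet $[0,x_-]$ in positive length then have weight at most $2\Omega/3$, and the same holds for $[x_+,1]$.

If $x_-\ge x_+$, take $J_1=[0,x_-]$, $J_2=\emptyset$ and $J_3=(x_-,1]\subset[x_+,1]$.

If $x_-<x_+$, take $J_1=[0,x_-]$, $J_2=(x_-,x_+)$ and $J_3=[x_+,1]$. The intervals containing $J_2$ have weight at least $\Omega/3$, and $(\xi-a)\mathbf 1_{J_2}$ integrates to zero over each of them.

If no interval is thin, then $x_-\le1/4$ and $x_+\ge3/4$. ∎

**Lemma 2.** *Let $\prod_{j\in A}\xi_j$ be an atom with $|A|=t\ge\ell$.*

*(a) The atom has the same integral, over every trace on $A$, as a sum of at most $4^t$ terms of the form*
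$$\prod_{j\in A\setminus B}a_j\ \prod_{j\in B}\zeta_j(x_j), \tag{5}$$
*where $|B|\le t/4$, the $a_j$ are constants with $|a_j|\le1$, and $|\zeta_j|\le2$.*

*(b) Suppose that every box has at most $t/2$ thin sides in $A$. Then the same holds with $|B|\le3t/4$ and with the further bounds $|a_j|\le2\|\xi_j\|_1$ and $\|\zeta_j\|_1\le3\|\xi_j\|_1$.*

*Proof.* We expand the factors one at a time. Each branch of the expansion carries a set $B$, initially empty, and a weight for each distinct trace on $A$, initially $1$.

To process feature $j$ in a branch, apply Lemma 1 to the $j$th sides of the traces of positive weight. In case (b), leave out the traces whose $j$th side is thin. Write
$$\xi_j=a+\sum_{r=1}^3(\xi_j-a)\mathbf 1_{J_r},$$
and create one new branch for each of the four summands.

In the branch of the constant $a$, keep $B$ and the weights. In the branch of $\zeta_j=(\xi_j-a)\mathbf 1_{J_r}$, add $j$ to $B$ and update the weights as follows. A trace that was passed to Lemma 1 gets weight zero if $\zeta_j$ integrates to zero over its $j$th side. A trace that was left out has its weight multiplied by $2/3$. By Lemma 1, the new total weight is at most $2/3$ of the old one.

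Let $M$ be the number of traces. Put $h=0$ in case (a) and $h=t/2$ in case (b). Suppose that a final term has a nonzero integral over some trace. That trace was never given weight zero, so its weight is at least $(2/3)^h$. The total weight is at most $M(2/3)^{|B|}$. Hence, by (2),
$$|B|\le h+\log_{3/2}M\le h+t/4 .$$
All other terms can be discarded.

Clearly $|a|\le1$ and $|\zeta_j|\le2$. In case (b) we have $|J_2|\ge1/2$, so $|a|\le2\|\xi_j\|_1$ and $\|\zeta_j\|_1\le\|\xi_j\|_1+|a|\le3\|\xi_j\|_1$. ∎

Integrals over boxes factorize. Lemma 2 therefore gives an equivalence $\equiv$ even after both sides are multiplied by an atom on features outside $A$.

**Lemma 3.** *Every atom on $S$ has cost at most $8^{|S|}$.*

*Proof.* We use induction on $t=|S|$. If $t\le\ell$, the cost is at most $1$. Otherwise, Lemma 2(a) with $A=S$ gives at most $4^t$ terms. Each is an atom on at most $t/4$ features times a coefficient of size at most $2^{t/4}$. The cost is at most $4^t\,2^{t/4}\,8^{t/4}=8^t$. ∎

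The next lemma gives a cost proportional to the bound on the $L^1$ norm of the atom. Fix $\lambda>0$, a set of features $H$, and numbers $\pi_j\in[e^{-\lambda},1]$ for $j\in H$. For $S\subset H$, put
$$\pi^S=\prod_{j\in S}\pi_j,\qquad w(S)=\ln(1/\pi^S),\qquad W=4\ell\lambda .$$
Call $S$ *scattered* if $w(S\cap\operatorname{thin}(R))\le W/8$ for every box $R$ of the family. Subsets of scattered sets are scattered.

**Lemma 4.** *Let $S$ be scattered. Every atom on $S$ with $\|\xi_j\|_1\le\pi_j$ for all $j\in S$ has cost at most $e^W12^{4|S|}\pi^S$.*

*Proof.* We use induction on $|S|$. If $w(S)\le W$, then $e^W\pi^S\ge1$ and Lemma 3 suffices. Assume $w(S)>W$. We first find a set $A\subset S$ to which Lemma 2(b) applies.

Draw $2\ell$ features independently from the distribution $\nu(j)=w(\{j\})/w(S)$ on $S$. Since $\nu(j)\le\lambda/W=1/(4\ell)$, the expected number of pairs of equal draws is less than $\ell/2$. By Markov's inequality, with probability greater than $1/2$ there are at least $\ell$ distinct draws.

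We now use the Vapnik–Chervonenkis inequality [21, Theorem 12.5]. Let $\nu_n$ be the empirical measure of $n$ draws from $\nu$, and let a class of sets pick out at most $\Pi$ subsets of any $n$ points. Then
$$\mathbb P\Big(\sup_T|\nu_n(T)-\nu(T)|>x\Big)\le8\,\Pi\,e^{-nx^2/32}.$$
Apply this to the sets $T=S\cap\operatorname{thin}(R)$, with $n=2\ell$ and $x=1/8$. By (2), $\Pi<e^{\ell/1024}/16$, so the right side is less than $1/2$. Each of these sets has $\nu(T)\le1/8$, because $S$ is scattered and $w(S)>W$.

Some outcome therefore has at least $\ell$ distinct draws, and at most $\ell/2$ draws in each $\operatorname{thin}(R)$. Let $A$ be its set of distinct draws and let $t=|A|\ge\ell$. Every box has at most $t/2$ thin sides in $A$.

Apply Lemma 2(b) to the factors in $A$, and divide each $\zeta_j$ by $3$. Each resulting term is an atom on $S'=(S\setminus A)\cup B$ times a coefficient of size at most $3^t\pi^{A\setminus B}$. This atom satisfies the hypothesis of the lemma, and $|S'|\le|S|-t/4$. Since $\pi^{A\setminus B}\pi^{S'}=\pi^S$, the total cost is at most
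$$4^t\,3^t\,e^W12^{4|S|-t}\pi^S=e^W12^{4|S|}\pi^S. \qquad ∎$$

**Lemma 5.** *In the setting of Theorem 1, let $R_0\in\mathcal R$. There is a function $q=\sum_m\alpha_m\psi_m$, where each $\psi_m$ is an atom on at most $\ell$ features and $\sum_m|\alpha_m|\le\Lambda$, such that*
$$\big|\mathbb E[(\mathbf 1_{R_0}-q)\mathbf 1_R]\big|\le\delta\quad\text{for all }R\in\mathcal R. \tag{6}$$

*Proof.* If $R_0$ has volume at most $\delta$, take $q=0$. Assume that its volume exceeds $\delta$.

Under (A3), $R_0$ has at most $\ln(1/\delta)/c$ sides of length less than $1$. Its indicator is an atom on those features, so by Lemma 3 it has cost at most $\delta^{-3/c}$. This proves that case.

In general, put $\lambda=\ln(sp/\delta)$ and $W=4\ell\lambda$, so that $\Lambda=e^{5\ell\lambda}$. Let $e_j$ be the indicator that $x_j$ lies outside the $j$th side of $R_0$, and let $\pi_j=\|e_j\|_1$. Since $\prod_j(1-\pi_j)>\delta$, we have $\sum_j\pi_j\le\lambda$.

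Let $H=\{j:\pi_j\ge e^{-\lambda}\}$. Dropping the sides outside $H$ changes $\mathbf 1_{R_0}$ by at most $pe^{-\lambda}\le\delta/2$ in $L^1$. What remains is
$$\prod_{j\in H}(1-e_j)=\sum_{S\subset H}(-1)^{|S|}\prod_{j\in S}e_j. \tag{7}$$

Let $\mathcal R'$ consist of the boxes of $\mathcal R$ with volume at least $e^{-2W}$. Each has at most $2W/\ln(4/3)\le7W$ thin sides. In the rest of this proof, cost and scattered sets refer to $\mathcal R'$.

If $S$ is not scattered, then $\exp\big(w(S\cap\operatorname{thin}(R))/2-W/16\big)\ge1$ for some $R\in\mathcal R'$. The corresponding terms of (7) therefore have total $L^1$ norm
$$
\begin{aligned}
\sum_{S\text{ not scattered}}\pi^S
&\le e^{-W/16}\sum_{R\in\mathcal R'}\ \prod_{j\in H\cap\operatorname{thin}(R)}(1+\sqrt{\pi_j})\prod_{j\in H\setminus\operatorname{thin}(R)}(1+\pi_j)\\
&\le s\exp\big(-W/16+\sqrt{7W\lambda}+\lambda\big)\\
&= s\exp\big(\lambda(-\ell/4+\sqrt{28\ell}+1)\big)\le se^{-2\lambda}\le\delta/2 .
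\end{aligned}
$$
The second line uses the Cauchy–Schwarz inequality, and the third uses $\ell\ge12^4$.

By Lemma 4, the sum of the scattered terms of (7) has cost at most
$$e^W\prod_{j\in H}(1+12^4\pi_j)\le e^{W+12^4\lambda}\le\Lambda .$$
Let $q$ be a combination of atoms that achieves this cost. For $R\in\mathcal R'$, the two errors of $\delta/2$ give (6). For $R\notin\mathcal R'$, we use $|q|\le\Lambda$ to bound the left side of (6) by $(1+\Lambda)e^{-2W}\le2e^{-3\ell\lambda}\le\delta$. ∎

We can now prove (3). Any atom $\psi$ on at most $\ell$ features satisfies $|\mathbb E[g\psi]|\le D_\ell(g)$. By Lemma 5, for every $R_0\in\mathcal R$,
$$|\mathbb E[g\mathbf 1_{R_0}]|\le|\mathbb E[g(\mathbf 1_{R_0}-q)]|+|\mathbb E[gq]|\le L\delta+\Lambda D_\ell(g).$$
Since $\|g\|^2=\sum_{R_0}\beta_{R_0}\mathbb E[g\mathbf 1_{R_0}]$, the theorem follows. ∎

### Proof of Theorem 2

We use three events, concerning the bins, the test boxes and the estimated matrices. Each fails with probability at most $1/30$. We write $\|\cdot\|_{\rm unif}$ for the norm of a function of bin indices under the uniform distribution.

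**Bins.** Put $\gamma=\varepsilon/(6ps)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(G^2\gamma^{-2}\log(2p))$ points suffice for all bins to have length in $[(1-\gamma)/G,(1+\gamma)/G]$ with probability at least $29/30$. Assume this event. On any subset of the features, the density of $b(X)$ relative to the uniform distribution is then within $2p\gamma$ of $1$, and in particular is at most $2$.

Let $\omega$ be this density on all $p$ features. Put $\bar f(b)=\mathbb E[f(X)\mid b(X)=b]$, and define
$$F(b)=G^p\,\mathbb E\big[f(X)\mathbf 1\{b(X)=b\}\big]=\omega(b)\bar f(b).$$

The boxes have at most $2sp$ endpoints in total. We have $f(X)=\bar f(b(X))$ unless some feature falls in a bin with one of its endpoints in the interior, which has probability at most $4sp/G$. Since $|f|\le s$,
$$\|f-F\circ b\|\le\sqrt{16s^3p/G}+2p\gamma s\le2\varepsilon/3. \tag{8}$$

**Test boxes.** For $|A|\le\ell$, the endpoints cut $[0,1]^A$ into a grid of at most $(3s)^\ell$ cells. Over all such $A$ there are at most $(6sp)^\ell$ cells.

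Consider a cell of volume at least $v$. With probability at least $16^{-\ell}v^2$, a pair $(z,z')$ has $z_j$ in the first quarter and $z'_j$ in the last quarter of the cell's $j$th side, for every $j\in A$. The resulting test box lies in the cell and fills at least a fraction $2^{-\ell}$ of it. By the choice of $N$, with probability at least $29/30$ every cell of volume at least $v$ contains such a test box. Assume this event.

**Estimated matrices.** By (4), $M_iu$ depends on $u$ only through the at most $s$ numbers $\mathbb E[u\mathbf 1_{R_{\le i}}]$, where we write $u$ for $u(b(X)_{\le i})$. Hence $M_i$ has rank at most $s$. If
$$\|\widehat M_i-M_i\|_{\rm op}\le\eta, \tag{9}$$
then at most $s$ singular values of $\widehat M_i$ exceed $\eta$, so $\dim V_i\le s$.

Suppose that (9) held at all earlier steps, and condition on those steps. The domain of $M_i$ has dimension at most $sG$. A unit vector $u$ satisfies $\mathbb E[Y^2u^2]\le2(s^2+1)\le4s^2$. Also, $|\mathcal Q_i|\le N(p+1)^\ell$. With a fresh batch of $n_0$ examples, the expected squared Frobenius error is therefore at most $4s^3GN(p+1)^\ell/n_0$. Take
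$$n_0=\big\lceil120\,ps^3GN(p+1)^\ell/\eta^2\big\rceil .$$
By Markov's inequality, (9) fails at this step with probability at most $1/(30p)$. Assume from now on that it holds at every step.

**Discarded directions.** Let $u\in V_{i-1}\otimes\mathbb R^G$ be a unit vector orthogonal to $V_i$. Then $\|\widehat M_iu\|_2\le\eta$, so by (9),
$$|\mathbb E[g_u\mathbf 1_Q]|\le2\eta\quad\text{for all }Q\in\mathcal Q_i. \tag{10}$$

The coefficients in (4) have absolute value at most $\sqrt2$, so their absolute values sum to at most $L=2s$. The boxes $R_{>i}$, extended by full sides on the first $i$ features, form a family of order $\ell$. They satisfy (A3) if $\mathcal R$ does.

To bound $D_\ell(g_u)$, it suffices to consider $A\subset\{i+1,\dots,p\}$. The function $\mathbb E[g_u\mid X_A]$ is constant on each grid cell. A cell of volume less than $v$ contributes at most $2sv$ to its $L^1$ norm. Any other cell contains a test box that fills a fraction $2^{-\ell}$ of it, so by (10) it contributes at most $2^{\ell+1}\eta$. Thus
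$$D_\ell(g_u)\le(3s)^\ell\max\{2sv,\,2^{\ell+1}\eta\}\le2s\delta/\Lambda .$$
Theorem 1 now gives $\|g_u\|^2\le8s^2\delta$.

Define the partial inner product $F_u(b_{>i})=G^{-i}\sum_{b_{\le i}}u(b_{\le i})F(b)$. From the definition of $F$,
$$F_u(b_{>i})=\omega_{>i}(b_{>i})\ \mathbb E\big[g_u\mid b(X)_{>i}=b_{>i}\big],$$
where $\omega_{>i}\le2$ is the density of $b(X)_{>i}$. By Jensen's inequality,
$$\|F_u\|^2_{\rm unif}\le2\|g_u\|^2\le16s^2\delta. \tag{11}$$

**Total error.** Let $P_i$ be the orthogonal projection onto $V_i\otimes(\mathbb R^G)^{\otimes(p-i)}$. These spaces decrease with $i$, and $P_0$ is the identity. The squared norm of $P_{i-1}F-P_iF$ is the sum of $\|F_u\|_{\rm unif}^2$ over an orthonormal basis of the directions discarded at step $i$. That basis has at most $sG$ elements, so (11) gives
$$\|F-P_pF\|^2_{\rm unif}=\sum_{i=1}^p\|P_{i-1}F-P_iF\|^2_{\rm unif}\le16ps^3G\delta .$$

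At the last step, $M_pu=\langle F,u\rangle_{\rm unif}$. Hence (9) gives $\|\widehat F-P_pF\|_{\rm unif}\le\eta\le\delta$. The two errors are orthogonal, so
$$\|(\widehat F-F)\circ b\|^2\le2\big(16ps^3G\delta+\delta^2\big)\le34ps^3G\delta\le\varepsilon^2/9 .$$
Together with (8), this proves $\|\hat f-f\|\le\varepsilon$.

**Running time.** The algorithm may stop whenever some $\dim V_i$ exceeds $s$, since this does not happen on the events above. Its sample size and running time are then polynomial in $(sp)^\ell$, $1/\varepsilon$ and $\Lambda$. Since $1/\delta$ is polynomial in $sp/\varepsilon$, the two values of $\Lambda$ in Theorem 1 give the two stated bounds. For tree ensembles, take $s=2kp$ and $\ell=O(\log k)$ by Fact 1. ∎

### Proof of Proposition 1

Suppose that the class contains $m_0$ pairwise orthogonal functions with values in $\{-1,1\}$, and that $Y=f(X)$ for one of them chosen uniformly at random.

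Write a query as $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_1|\le1$. By Bessel's inequality, $\mathbb E\varphi_0$ is a valid answer for all but at most $\tau^{-2}$ of the targets. Let the oracle give this answer whenever it is valid.

Fix the randomness of the algorithm. For all but at most $n_q\tau^{-2}$ targets, it receives the same answers and returns the same function. The targets are at mutual distance $\sqrt2$, so this function is within $1/2$ of at most one of them. The success probability is therefore at most $(n_q\tau^{-2}+1)/m_0$, which gives $n_q/\tau^2\ge0.9\,m_0-1$.

For (a), take all parities of $t=\lfloor\log_2k\rfloor+1$ bits. The complete tree for such a parity splits on each feature at most $2^{t-1}\le k$ times.

For (b), let $X$ consist of $m$ identical copies of each of $m$ independent uniform bits. Take all parities of $\lfloor\log_2m\rfloor$ of the underlying bits. The complete tree has fewer than $m$ inner nodes, so each node can use a different copy, and the split count is $1$. ∎
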